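# OPTIMAL STRATEGIES FOR CONSTRAINED SEQUENTIAL PROBLEMS WITH FEW OBSTACLES OR LITTLE MEMORY

Claude

*Autonomous unpublished manuscript*

Kadane and Simon (1977) studied a class of sequential problems with finitely many, partially ordered searches, and gave an algorithm whose possible outputs are exactly the optimal strategies. Under their hypotheses we prove the same equivalence for three algorithms with explicit bounds on time and memory. Call a search an *obstacle* if one of its successors has a larger index. For rational data, and up to polynomial factors, a problem with $r$ obstacles is solved in time $2^r$, however many searches it has. Every such problem with $n$ searches is solved in polynomial space and time $(4/\sqrt3)^n<2.31^n$, compared with $4^n$ for standard divide and conquer. The proofs rest on an insertion theorem, a reversal of the class, and a weighted count of initial sets.

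*Key words and phrases.* Search theory, precedence constraints, single-machine sequencing, sequential testing, exact algorithms, polynomial space, fixed-parameter tractability.

## 1. Two search problems and the cost of solving them

In the first problem one object lies in one of $n$ boxes, and is in box $k$ with probability $p_k>0$. Searching box $k$ costs $c_k$, and certain boxes must be searched before others. The aim is to minimize the expected cost of finding the object. Equivalently, it is to minimize total weighted completion time on one machine under precedence constraints. The problem is NP-hard (Lawler (1978), Lenstra and Rinnooy Kan (1978)). Its structure is studied by Sidney (1975), Correa and Schulz (2005), and Ambühl and Mastrolilli (2009).

In the second problem the boxes are occupied independently, with probabilities $0<p_k<1$. Searching stops at the first success or when no box is left. See Garey (1973), Monma and Sidney (1979), and Rostami, Creemers, Wei and Leus (2019). In the last of these papers memory is a principal concern.

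Kadane and Simon (1977) place both problems in one class. Their main result, Theorem 6, identifies the optimal strategies with the outputs of an algorithm that repeatedly removes an initial strategy of largest index. Each round optimizes over the orderings of an initial set. That set may contain every search, so one round can be the whole problem. The later decomposition theorems of Sidney (1981), Monma and Sidney (1987), and Fokkink, Lidbetter and Végh (2019) likewise leave indecomposable problems to other methods.

For arbitrary constraints, the published bounds known to us are as follows. Here $O^*$ omits factors polynomial in the length of the input.

- Dynamic programming takes time and space $O^*(2^n)$ (Held and Karp (1962)). For the first problem with equal $p_k$, Cygan, Pilipczuk, Pilipczuk and Wojtaszczyk (2014) lower the base by a very small amount, still with exponential space.
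- In polynomial space, the method of Gurevich and Shelah (1987) takes time $O^*(4^n)$.
- Between these extremes, Andoni, Dallant, Kozma and Yu (2026) bring the product of time and space for permutation problems down to about $3.182^n$.

Kozma and Tan (2026) reach $O(2.829^n)$ in polynomial space for two other problems on partial orders, counting linear extensions and finding the jump number.

This paper keeps the hypotheses and the "if and only if" conclusion of Kadane and Simon's theorem, and replaces the algorithm. For rational data, Theorem 2 gives time $O^*(2^r)$, where $r$ counts only the searches having a successor of larger index. Theorem 3 gives time $O^*((4/\sqrt3)^n)$ in polynomial space, for every partial order. We do not improve the worst-case time in terms of $n$ when memory is unlimited.

## 2. The class of problems and its reversal

Let $S$ be a set of $n$ searches with a strict partial order $\prec$. If $x\prec y$, then $x$ is a *predecessor* of $y$ and $y$ is a *successor* of $x$. A *strategy* is a string of distinct searches. Write $T(a)$ for the set of searches in $a$, and $\Lambda$ for the empty string. A prefix of a strategy may be empty or may be the whole strategy.

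Fix a real number $m$. The functions $F,f,G$ are given on single searches, vanish at $\Lambda$, and satisfy

$$
\begin{aligned}
F(ab)&=F(a)+F(b)+G(a)f(b),\\
f(ab)&=f(a)+q(a)f(b),\\
G(ab)&=G(a)+q(a)G(b),
\end{aligned}
\tag{2.1}
$$

where $q=1+mG$. These rules are consistent (Kadane and Simon (1977), Theorem 1). As in that paper, we assume throughout that

$$
G(x)>0\quad\text{and}\quad q(x)>0\qquad\text{for every search }x. \tag{2.2}
$$

Then $q(ab)=q(a)q(b)>0$, and $G(a)>0$ for $a\ne\Lambda$. Both $q(a)$ and $G(a)$ depend only on $T(a)$. The *index* of a nonempty strategy is $\phi=f/G$.

A strategy *on* $N\subseteq S$ is an ordering of all of $N$. It is *feasible* if it respects the constraints between members of $N$. It is *optimal* for $N$ if it minimizes $F$ among the feasible strategies on $N$. A set is *initial* if it contains every predecessor of each of its members.

For the problems of Section 1, take $G(k)=p_k$ and $F(k)=-f(k)=c_k$, with $m=0$ in the first and $m=-1$ in the second. Then $F$ is the expected cost and $\phi(k)=-c_k/p_k$.

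The data are *rational* if $m$ and the values on single searches are rational. In that case $F,f,G$ can be evaluated on any strategy in polynomial time. Rationality is used only for bounds on time and space.

The first lemma collects identities of Kadane and Simon.

**LEMMA 1.** *If $T(b)=T(b')$, then*

$$
f(b)-f(b')=m[F(b)-F(b')], \tag{2.3}
$$

$$
F(abd)-F(ab'd)=q(a)[F(b)-F(b')]. \tag{2.4}
$$

*For any disjoint strategies $a,b,c,d$,*

$$
F(abcd)-F(acbd)=q(a)[G(b)f(c)-G(c)f(b)]. \tag{2.5}
$$

PROOF. By (2.1), $f-mF$ is additive under concatenation, which gives (2.3). The left side of (2.4) equals $F(b)-F(b')+G(a)[f(b)-f(b')]$, so (2.4) follows. Applying (2.4) to $bc$ and $cb$ gives (2.5). □

For a real number $\lambda$, put $h=f-\lambda G$. Then

$$
h(ab)=h(a)+q(a)h(b), \tag{2.6}
$$

and (2.3) and (2.5) remain true with $h$ in place of $f$.

The *reversed problem* has the opposite partial order and the data

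$$
m'=-m,\qquad G'(x)=\frac{G(x)}{q(x)},\qquad f'(x)=-\frac{f(x)}{q(x)},\qquad F'(x)=0 .
$$

Write $\bar a$ for $a$ read backward.

**LEMMA 2.** *The reversed problem satisfies (2.2), and $\phi'(x)=-\phi(x)$. If $T(a)=T(b)$, then*

$$
F'(\bar a)-F'(\bar b)=\frac{F(a)-F(b)}{q(a)}. \tag{2.7}
$$

*Thus $a$ is optimal for $N$ if and only if $\bar a$ is optimal for $N$ in the reversed problem.*

PROOF. We have $q'(x)=1-mG(x)/q(x)=1/q(x)$, and the first sentence follows. Induction on length in (2.1) gives

$$
q'(\bar a)=1/q(a),\qquad G'(\bar a)=G(a)/q(a),\qquad f'(\bar a)=-f(a)/q(a).
$$

Applying (2.5) in both problems,

$$
F'(\bar d\bar c\bar b\bar a)-F'(\bar d\bar b\bar c\bar a)
=\frac{G(b)f(c)-G(c)f(b)}{q(b)q(c)q(d)}
=\frac{F(abcd)-F(acbd)}{q(abcd)} .
$$

Any two orderings of a set are joined by adjacent interchanges, so (2.7) holds. Finally, $a$ is feasible exactly when $\bar a$ is feasible for the opposite order. □

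## 3. Inserting a search into an optimal strategy

This section identifies searches that may be set aside and restored later without changing which orders of the others are optimal. A *best insertion* of $z$ into a strategy places $z$ at a feasible position where $F$ is least, keeping the order of the other searches.

**THEOREM 1.** *Suppose $z\in N$ has no predecessor in $N$, and no successor in $N$ of larger index. A strategy is optimal for $N$ if and only if it results from a best insertion of $z$ into a strategy optimal for $N-\{z\}$.*

Three lemmas prepare the proof. The first is a form of the decomposition theorem of Sidney and of Kadane and Simon, which we prove directly. Call a prefix of a feasible strategy on $N$ an *opening* of $N$.

**LEMMA 3.** *Suppose $m\le0$ and $\sigma$ is optimal for $N$. For every $\lambda$, the maximum of $h$ over the openings of $N$ is attained by a prefix of $\sigma$.*

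PROOF. Let the opening $a$ maximize $h$, and put $A=T(a)$. By (2.3) and $m\le0$, replacing $a$ by an optimal strategy for $A$ does not decrease $h$. We may therefore take $a$ optimal for $A$. If $A=N$, then $h(\sigma)=h(a)$ by (2.3), and we are done.

Otherwise let $\alpha$ and $\beta$ be the restrictions of $\sigma$ to $A$ and $N-A$. Both $\alpha\beta$ and $a\beta$ are feasible. Below, $x$ ranges over $A$ and $y$ over $N-A$. Let $Q_x$ be the value of $q$ on the part of $\alpha$ before $x$, and let $Q_y$ be its value on the part of $\beta$ before $y$. Let $\alpha_y$ be the part of $\alpha$ preceding $y$ in $\sigma$, and let $\beta_x$ be the part of $\beta$ preceding $x$ in $\sigma$.

Transform $\sigma$ into $\alpha\beta$ by repeatedly replacing an adjacent pair $yx$ by $xy$. Each pair with $y$ before $x$ in $\sigma$ is interchanged once. By (2.5), that interchange subtracts

$$
Q_xQ_y[G(y)h(x)-G(x)h(y)]
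$$

from $F$. Summing with the help of (2.6),

$$
F(\sigma)-F(\alpha\beta)=\sum_yQ_yG(y)[h(\alpha)-h(\alpha_y)]-\sum_xQ_xG(x)h(\beta_x).
$$

Put $\Delta=F(\alpha)-F(a)\ge0$. Lemma 1 gives $F(\alpha\beta)-F(a\beta)=\Delta$ and $h(\alpha)=h(a)+m\Delta$. Since $\sum_yQ_yG(y)=G(\beta)$, we obtain

$$
F(\sigma)-F(a\beta)=q(\beta)\Delta+\sum_yQ_yG(y)[h(a)-h(\alpha_y)]+\sum_xQ_xG(x)[-h(\beta_x)] .
$$

Each $\alpha_y$ is an opening, so $h(\alpha_y)\le h(a)$. Each $a\beta_x$ is an opening, so $h(\beta_x)\le0$ by (2.6). Hence every term on the right is nonnegative. The left side is at most zero because $\sigma$ is optimal, so every term vanishes.

Now let $y$ be the first search of $\sigma$ outside $A$. Then $\alpha_y$ is a prefix of $\sigma$, and $h(\alpha_y)=h(a)$. □

For the next two lemmas fix a set $U$ and a search $z\notin U$, and take $\lambda=\phi(z)$. Then $h(z)=0$, and (2.5) gives, for every $m$,

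$$
F(azb)=F(zab)-G(z)h(a). \tag{3.1}
$$

For a feasible strategy $\sigma$ on $U$, let $J(\sigma)$ be the least value of $F(azb)$ over all ways of writing $\sigma=ab$. Constraints involving $z$ are ignored in this minimum.

**LEMMA 4.** *A feasible strategy on $U$ minimizes $J$ if and only if it is optimal for $U$.*

PROOF. By (2.7), reversal changes each of $F$ and $J$ by an increasing affine transformation. We may therefore assume $m\le0$.

Let $H(\sigma)$ be the largest value of $h$ on a prefix of $\sigma$. By (3.1) and (2.4),

$$
J(\sigma)=\kappa+q(z)F(\sigma)-G(z)H(\sigma),
$$

where $\kappa$ does not depend on $\sigma$. By Lemma 3, every optimal strategy both minimizes $F$ and maximizes $H$, so it minimizes $J$. Any other feasible strategy has a larger $F$ and no larger $H$, and hence a larger $J$. □

**LEMMA 5.** *Suppose $\sigma$ is optimal for $U$, and no successor of $z$ in $U$ has larger index than $z$. Then $J(\sigma)$ is attained with $z$ ahead of all its successors.*

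PROOF. Write $\sigma=ad$, where $a$ is the shortest prefix maximizing $h$. By (3.1), $F(azd)=J(\sigma)$. Suppose $a$ contains a successor of $z$, and write $a=a'wb$, where $w$ is the last one in $a$.

By the choice of $a$ we have $h(a')<h(a)$, so $h(wb)>0$. Also $h(w)\le0$, because $\phi(w)\le\lambda$. Thus $h(b)>0$ by (2.6).

A successor of $w$ is a successor of $z$, so $b$ contains none. Hence $a'bwd$ is feasible. But

$$
F(a'wbd)-F(a'bwd)=q(a')[G(w)h(b)-G(b)h(w)]>0,
$$

which is impossible since $\sigma$ is optimal. □

PROOF OF THEOREM 1. Put $U=N-\{z\}$, and let $J^*$ be the minimum of $J$. If $\tau$ is feasible on $N$, and $\sigma$ is obtained from it by deleting $z$, then

$$
F(\tau)\ge J(\sigma)\ge J^*. \tag{3.2}
$$

Since $z$ has no predecessor in $N$, Lemmas 4 and 5 show that every optimal strategy for $U$ admits a feasible insertion of value $J^*$. Thus $J^*$ is the optimal value for $N$, and every best insertion into an optimal strategy attains it.

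Conversely, if $\tau$ is optimal, equality holds throughout (3.2). Then $\sigma$ is optimal by Lemma 4, and $\tau$ is a best insertion into it. □

The condition on indices cannot be dropped. Take $m=0$ and three searches $x,y,z$, with the single constraint $z\prec y$. Let $F=0$ and $G=1$ on each, and let $f(x)=2$, $f(y)=3$, $f(z)=0$. The only optimal strategy for $\{x,y\}$ is $yx$. The only one for all three searches is $xzy$.

## 4. Search over the obstacles

A search is an *obstacle* if it has a successor of strictly larger index. Let $R$ be the set of obstacles, and let $r=|R|$. This section shows that only the order of the obstacles has to be sought. Every other search is placed by Theorem 1.

Call $K\subseteq R$ *closed* if it contains every obstacle that succeeds one of its members. Let $K^+$ consist of $K$ and all successors of its members. For closed $K$ we have $K^+\cap R=K$. Two operations will be applied to a feasible strategy $\sigma$ on $K^+$.

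*Filling.* Let $D$ be a set of nonobstacles disjoint from $K^+$. To *fill in* $D$, make best insertions of its members one at a time, in a fixed order that takes successors before predecessors.

A member of $D$ has no predecessor in $K^+$, and its predecessors in $D$ are inserted after it. So a feasible position always exists, and Theorem 1 applies to each insertion. By induction:

> $(*)$ The strategies obtainable by filling $D$ into optimal strategies for $K^+$ are exactly the optimal strategies for $K^+\cup D$.

*Extension.* Suppose $x\in R-K$ and $L=K\cup\{x\}$ is also closed. To *extend $\sigma$ by $x$*, fill in $L^+-K^+-\{x\}$, which contains no obstacle, and then put $x$ in front.

The result is feasible on $L^+$. Indeed, if $x$ had a predecessor in $L^+$, it would succeed a member of $K$, and so would belong to $K$.

**ALGORITHM A.**

0. Set $\sigma_\emptyset=\Lambda$.
1. Take the nonempty closed sets $L$ in order of size. For each $x\in L$ such that $L-\{x\}$ is closed, extend $\sigma_{L-\{x\}}$ by $x$. Store as $\sigma_L$ a result with least $F$.
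2. Fill $S-R^+$ into $\sigma_R$, and output the result.

The second algorithm stores no table. It uses a procedure $B(\sigma,K,L)$, in which $K\subseteq L$ are closed and $\sigma$ is feasible on $K^+$. The procedure returns a feasible strategy on $L^+$.

**ALGORITHM B.** Compute $B(\Lambda,\emptyset,R)$, fill in $S-R^+$, and output the result. With $k=|L-K|$, the procedure is as follows.

0. If $k=0$, return $\sigma$.
1. If $k=1$, return an extension of $\sigma$ by the member of $L-K$.
2. If $k\ge2$, take each closed $M$ with $K\subset M\subset L$ and $|M-K|=\lfloor k/2\rfloor$, and compute $B(B(\sigma,K,M),M,L)$. Return a result with least $F$.

An algorithm *can generate* a strategy if some way of breaking ties makes that strategy its output.

**THEOREM 2.** *Assume (2.1) and (2.2), with any partial order on $S$. A strategy is optimal for $S$ if and only if Algorithm A can generate it, and if and only if Algorithm B can generate it. For rational data:*

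(a) *Algorithm A uses time and space $O^*(\nu)$, where $\nu\le2^r$ is the number of closed sets.*

(b) *Algorithm B uses time $O^*(4^r)$ and polynomial space.*

**LEMMA 6.** *Let $L\ne\emptyset$ be closed, let $\tau$ be optimal for $L^+$, and let $x$ be the first search of $\tau$. Then $x\in L$, the set $K=L-\{x\}$ is closed, and:*

(i) *$\tau$ is an extension by $x$ of some optimal strategy for $K^+$;*

(ii) *every extension by $x$ of an optimal strategy for $K^+$ is optimal for $L^+$.*

PROOF. The search $x$ has no predecessor in $L^+$. Hence $x\in L$ and $K$ is closed. Since some optimal strategy begins with $x$, (2.4) shows that $x\rho$ is optimal for $L^+$ exactly when $\rho$ is optimal for $L^+-\{x\}$. Both assertions now follow from $(*)$. □

PROOF OF THEOREM 2. Let $\tau$ be optimal for $S$. By $(*)$ it is a filling of some $\tau_r$ optimal for $R^+$. Repeated use of Lemma 6 gives closed sets

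$$
\emptyset=K_0\subset K_1\subset\cdots\subset K_r=R,\qquad K_i=K_{i-1}\cup\{x_i\},
$$

and strategies $\tau_i$ optimal for $K_i^+$, such that $\tau_i$ is an extension of $\tau_{i-1}$ by $x_i$. Moreover, every extension by $x_i$ of an optimal strategy for $K_{i-1}^+$ is optimal for $K_i^+$.

All the candidates compared by either algorithm are feasible. So if one candidate is optimal, the one retained is optimal, and any optimal candidate may be retained.

For Algorithm A, induction on $i$ now shows that $\sigma_{K_i}$ is always optimal and can be chosen equal to $\tau_i$.

For Algorithm B we make two claims for $i\le j$.

- If $\sigma$ is optimal for $K_i^+$, every result of $B(\sigma,K_i,K_j)$ is optimal for $K_j^+$.
- The call $B(\tau_i,K_i,K_j)$ can return $\tau_j$.

Both hold when $j-i\le1$. For larger $j-i$, both follow by induction, using the candidate $M=K_{i+\lfloor(j-i)/2\rfloor}$.

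Thus each algorithm always reaches an optimal strategy for $R^+$, and can reach $\tau_r$. By $(*)$ its output is always optimal, and can be $\tau$.

Filling and extension take polynomial time. The closed sets of each size can be listed by adding one obstacle to those of the preceding size and discarding repetitions and sets that are not closed. This proves (a).

For (b), list the possible sets $M$ one at a time, and count calls as though all were closed. The number $\ell(k)$ of leaves in the recursion satisfies $\ell(1)=1$ and

$$
\ell(k)\le\binom{k}{\lfloor k/2\rfloor}\bigl[\ell(\lfloor k/2\rfloor)+\ell(\lceil k/2\rceil)\bigr].
$$

Induction gives $\ell(k)\le4^{k-1}$. For even $k$, the right side is at most $2^{k-1}\cdot2^{k-1}$. For odd $k\ge3$, it is at most $\frac38 2^k\cdot\frac58 2^k$.

Every internal call has at least two children in this count, so there are $O(4^r)$ calls in all. The recursion has logarithmic depth, and each level stores a bounded number of sets and strategies. □

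**COROLLARY 1.** *Assume (2.1), (2.2) and rational data.*

(a) *The bounds $O^*(2^r)$ and $O^*(4^r)$ can also be attained with $r$ replaced by $r'$, the number of searches having a predecessor of smaller index.*

(b) *If the obstacles are covered by a fixed number $w$ of totally ordered sets, the problem is solved in polynomial time.*

(c) *Suppose there are no searches $x\prec y\prec z$ with $\phi(x)<\phi(y)<\phi(z)$. Then the problem is solved in time $O^*(2^{n/2})$, or in time $O^*(2^n)$ with polynomial space.*

PROOF. The searches counted by $r'$ are the obstacles of the reversed problem, so (a) follows from Lemma 2. A closed set meets each totally ordered set of obstacles in a final segment. Hence $\nu\le(r+1)^w$, which gives (b). In (c) no search is counted by both $r$ and $r'$, so one of these numbers is at most $n/2$. □

Part (c) covers every two-level order, whatever the indices. It also covers every partial order when the single searches have only two distinct indices.

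## 5. A two-sided algorithm for arbitrary constraints

Both $r$ and $r'$ can be close to $n$, so Theorem 2 alone does not improve on $4^n$ in polynomial space. The remedy is to cut the strategy in the middle and treat its halves in opposite directions. A search with no successor in the first half is not an obstacle there. A search with no predecessor in the second half is not an obstacle once that half is reversed. We show that if there are many possible cuts, most of them have many searches of both kinds.

Put $s=\lfloor n/2\rfloor$.

**ALGORITHM C.**

1. Take each initial set $X\subseteq S$ of size $s$ in turn, put $Y=S-X$, and perform steps 2 to 4.
2. Apply Algorithm B to the problem restricted to $X$, obtaining $\alpha$.
3. Apply Algorithm B to the reversed problem restricted to $Y$, obtaining $\bar\beta$.
4. Compare $\alpha\beta$ with the strategy kept so far, if any, and keep one with least $F$.
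5. Output the strategy kept.

In steps 2 and 3 the obstacles are those of the restricted problem.

**THEOREM 3.** *Assume (2.1) and (2.2), with any partial order on $S$. A strategy is optimal for $S$ if and only if Algorithm C can generate it. For rational data, Algorithm C uses polynomial space and time*

$$
O^*\bigl((4/\sqrt3)^n\bigr),\qquad 4/\sqrt3=2.3094\ldots .
$$

*With Algorithm A in place of Algorithm B, the equivalence still holds, and the bounds become time $O^*(2^n)$ and space $O^*(2^{n/2})$.*

For a set $X$, let $e(X)$ be the number of its members that have no successor in $X$.

**LEMMA 7.** *For every $c>1$ and $0\le t\le n$,*

$$
\sum_{X\text{ initial},\ |X|=t}c^{\,t-e(X)}\le\frac{c^n}{(c-1)^{n-t}} .
$$

PROOF. Build a random initial set by examining the searches in a fixed order, successors before predecessors. If a successor of the current search has been included, include that search. Otherwise toss a coin, and include it with probability $1/c$.

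For the result to be a given initial set $X$ of size $t$, each of the $n-t$ searches outside $X$ must be excluded by a toss. Each of the $e(X)$ members without a successor in $X$ must be included by a toss. The other members enter without a toss. Thus $X$ has probability

$$
(1-1/c)^{n-t}c^{-e(X)} .
$$

These probabilities sum to at most one. Rearranging gives the inequality. □

PROOF OF THEOREM 3. Every strategy formed in step 4 is feasible. Let $\tau=\alpha_0\beta_0$ be optimal, where $\alpha_0$ has length $s$, and put $X=T(\alpha_0)$. By (2.4), a strategy $\alpha\beta$ on $S$ with $T(\alpha)=X$ is optimal exactly when $\alpha$ is optimal for $X$ and $\beta$ is optimal for $Y$. By Theorem 2 and Lemma 2, the candidate formed for this $X$ is always optimal, and can be $\tau$. This proves the equivalence for both versions.

The problem in step 2 has at most $s-e(X)$ obstacles. By Theorem 2 and Lemma 7 with $c=4$, all executions of step 2 together take time

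$$
O^*\Bigl(\sum_X4^{\,s-e(X)}\Bigr)=O^*\bigl(4^n/3^{\,n-s}\bigr).
$$

The sets $Y$ are the initial sets of size $n-s$ in the opposite order. The same argument bounds all executions of step 3 by $O^*(4^n/3^s)$. Listing the sets $X$ by testing every subset takes time $O^*(2^n)$. Each of these three bounds is $O^*((4/\sqrt3)^n)$. Only one cut is treated at a time, so the space is polynomial.

For Algorithm A, take $c=2$ in Lemma 7, which gives time $O^*(2^n)$. Each table has at most $2^{\lceil n/2\rceil}$ entries and is discarded after use. □

Algorithm C consists of nested minimizations and consults no table. It therefore admits a quadratic quantum speedup. For comparison, Grange, Poss, Bourreau, T'kindt and Ploton (2024) solve the first problem in quantum time $O^*(1.728^n)$, using an exponentially large quantum random access memory.

**COROLLARY 2.** *Assume (2.1), (2.2) and rational data. An optimal strategy can be found with probability at least $2/3$ by a quantum algorithm using $O^*(1.52^n)$ gates and no quantum random access memory.*

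PROOF. We use two published facts.

- The least of $M$ keys can be located with probability at least $1/2$ by $O(\sqrt M)$ evaluations of keys, each accompanied by polynomially many gates (Dürr and Høyer (1996)).
- A bounded-error quantum computation of a function can be turned, with $O(\log(1/\epsilon))$ repetitions, into a subroutine within $\epsilon$ of exact reversible evaluation (Bennett, Bernstein, Brassard and Vazirani (1997)).

Take $\epsilon$ exponentially small in $n$. For $M\le2^{n+1}$, a bounded-error minimization over keys of cost $t$ then costs $O(n\sqrt M)(t+P)$, where $P$ is polynomial in the input length. Break all ties by position in a fixed list, so that each call computes a function.

With $k$ obstacles, level $i\ge0$ of Algorithm B minimizes over at most $2^{k/2^i+1}$ sets, and there are $O(\log n)$ levels. Its quantum cost is therefore $n^{O(\log n)}2^kP$.

Let $e'(Y)$ count the members of $Y$ without a predecessor in $Y$. Treat the cuts separately for each value of $j=\min\{e(X),e'(Y)\}$. A cut with $e(X)=j$ can be recovered in polynomial time from its sequence of tosses in Lemma 7, which has $n-s$ exclusions and $j$ inclusions. The opposite order gives the same description of cuts with $e'(Y)=j$. It thus suffices to minimize over

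$$
M_j=\binom{n-s+j}{j}+\binom{s+j}{j}=O\bigl(4^j(4/3)^{n/2}\bigr)
$$

sequences. A sequence that does not describe a cut with this value of $j$ receives an infinite key.

Each half has at most $\lceil n/2\rceil-j$ obstacles. The cost for each $j$ is therefore

$$
n^{O(\log n)}\sqrt{M_j}\,2^{n/2-j}P\le n^{O(\log n)}(16/3)^{n/4}P .
$$

There are at most $n+1$ values of $j$, and $O(\log n)$ repetitions of each make the total error less than $1/3$. Finally, $(16/3)^{1/4}<1.52$. □

## 6. Conclusion

Several ingredients come from earlier work. Lemma 1 is due to Kadane and Simon, and Lemma 2 extends a symmetry that is familiar when $m=0$. Lemma 3 restates their decomposition, which goes back to Sidney (1975). Lemma 4 is essentially a case of the job module property (Sidney (1975), Monma and Sidney (1987)). Lemma 5 is an interchange argument of the kind behind Garey's (1973) reductions. Theorem 1 combines these facts in a form that retains every optimal strategy.

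The halving in Algorithm B is that of Gurevich and Shelah (1987). Kozma and Tan (2026) also keep some elements out of such a recursion, in their case an antichain, and pass a partial result from one half to the other. The argument for Lemma 7 resembles the coding argument of Paturi, Pudlák and Zane (1999).

The contributions of this paper are Theorems 2 and 3 and their corollaries. The closest antecedent of Theorem 2 known to us is Example 2.7 of Cygan et al. (2014). For the first problem with equal probabilities, when only $k$ searches have predecessors, it gives about $2^k\sum_{i\le k}\binom ni$ states. Corollary 1(a) needs at most $2^k$, for every problem in the class, and counts only searches with a predecessor of smaller index.

We prove no lower bound. Subexponential algorithms have recently been announced for other hard problems, including the travelling salesman problem with small integer weights (arXiv:2612.34699), but we know of none for this class. Nor do we know whether time $O^*(2^n)$ is always attainable in polynomial space. Corollary 1(c) attains it when no three comparable searches have increasing indices.
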